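# The Price of Occlusion in Best-of-K Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Best-of-K game a learner pulls $k$ of $n$ Bernoulli arms at once. It is told whether any of them paid (bandit feedback), and possibly the name of one that did (marked feedback). For independent arms, the known upper and lower bounds under bandit feedback can differ by a factor exponential in $k$. Simchowitz, Jamieson and Recht also conjectured that the problem with adversarially chosen marks is as hard as with no marks. We close the exponential gap and settle the conjecture.

Under both kinds of feedback, the complexity of an instance is the sum of a search cost and a comparison cost, up to a polynomial factor on the first and logarithmic factors on the second. The comparison cost is explicit and is the same in both models. The search cost is not: adversarial marks can reduce it from exponential to linear, so the conjecture fails instance by instance. We locate the threshold at which this happens. For two-level populations we compute the exact exponential rate. It has three phases and is governed by the survival probability of a Poisson branching process.

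## 1 Introduction

The Best-of-K problem [1] asks for the set $S\in\binom{[n]}{k}$ that maximizes $\mathbb E[\max_{i\in S}X_i]$, when each sample reveals only partial information about one queried set. With independent Bernoulli arms the answer is the set of the $k$ largest means. Finding it is still difficult, because one paying arm hides all the others in its query. This effect is called *information occlusion* in [1].

That paper showed that a uniformly random mark overcomes occlusion at polynomial cost. It left the cost of occlusion under bandit feedback undetermined. It asked how many arms of interest a query should contain, and it conjectured that adversarial marking is as hard as bandit feedback. This paper addresses all three points.

### 1.1 Motivation

A user who likes several of the $k$ displayed items clicks on only one. That choice can depend on position, habit and earlier sessions, and there is little reason to believe it is uniform. Adversarial marking assumes only that the clicked item was liked. The conjecture of [1] therefore asks whether it is worth recording *which* item was clicked when one has no model of how users choose.

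### 1.2 Problem Description

Let $2\le k\le n/4$. The arms $X_i\sim\mathrm{Bernoulli}(\mu_i)$ are independent and are redrawn in every round. In the analysis we sort them so that $\mu_1\ge\dots\ge\mu_n$, but the learner sees an unknown relabeling. An instance is *admissible* if $\mu_1<1/2$ and $\mu_{k+1}>1/n$.

Each query is a set $S$ of exactly $k$ arms. It is *blank* if $X_i=0$ for all $i\in S$. We consider two feedback models.

- **Bandit.** The learner sees whether the query was blank.
- **Adversarial marking.** If the query is not blank, the learner also sees some $i\in S$ with $X_i=1$. The *marking rule* that picks $i$ may depend on the instance, the history, the query, the current $X$ and private randomness.

Write
$$\theta_i=-\log(1-\mu_i),\qquad \theta(A)=\sum_{i\in A}\theta_i,\qquad g(A)=e^{-\theta(A)},\qquad f(A)=1-g(A).$$
Thus $g(S)$ is the probability of a blank. Let $\bar g$ be its average over all $k$-sets.

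The gaps are $\Delta_i=\mu_i-\mu_{k+1}$ for $i\le k$ and $\Delta_i=\mu_k-\mu_i$ for $i>k$. In increasing order they are $\Delta=\Delta_{(1)}\le\dots\le\Delta_{(n)}$. We write $d(x,y)$ for the Bernoulli relative entropy and $c,C$ for positive absolute constants.

An algorithm is *$\delta$-correct* if it returns a suboptimal set with probability at most $\delta$, on every admissible instance and against every marking rule.

**Definition 1.** Fix a feedback model.

- The *sample complexity* $T(\mu,\delta)$ is the least $t$ such that some $\delta$-correct algorithm stops within $t$ queries with probability at least $1-\delta$.
- The *search cost* $B(\mu)$ is the least $t$ such that some strategy sees a blank within $t$ queries with probability at least $1/2$.

Both guarantees must hold for every relabeling of $\mu$ and every marking rule. The subscripts $\mathrm{ban}$ and $\mathrm{adv}$ indicate the model.

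### 1.3 Related Work

The closest work is [1], whose bounds are compared with ours in Section 2.3. Other work on maximum-type rewards considers semi-bandit feedback [2, 3], cascade feedback [4], value-index feedback [5] and probing [6]. We know of no earlier result on adversarial marks. Feige and Tennenholtz [7] study noiseless optimization with queries of one fixed size. Burn-in costs caused by a flat link function appear in ridge bandits [8]. The benchmark over relabelings follows [9, 10].

We borrow several tools:

- ranking arms through random subsets [1];
- change of measure [11];
- the flow characterization of selections from a random set, which goes back to Artstein [12];
- online gradient descent [13].

One step of Lemma D.1 is a second-moment bound on overlaps of Franz–Parisi type (see [14]).

### 1.4 Contributions

- We show that $T$ is governed by $B+H$ in both models, for one explicit quantity $H$ (Theorem 2.1). The formula for $H$ identifies the best number of undecided arms per query. Under bandit feedback, $B=\Theta(1/\bar g)$.
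- We give a threshold for the usefulness of adversarial marks (Theorem 3.1). On one side an efficient algorithm has search cost $O(n)$. On the other side every algorithm needs exponentially many queries. This yields an exponential separation from bandit feedback (Corollary 3.2).
- We determine $\lim\frac1k\log T$ in both models for two-level populations (Theorem 3.3).

## 2 The Cost of Occlusion

### 2.1 Results

Suppose a query holds $p$ arms with mean close to $\mu_k$ and is padded with the $k-p$ weakest arms. Its probability and odds of being blank are essentially
$$h_p=(1-\mu_k)^p\prod_{i>n-k+p}(1-\mu_i),\qquad w_p=\frac{h_p}{1-h_p}.$$
Both are nonincreasing in $p$. Put $\gamma=n^{-4}$ and define
$$W_j=\max_{1\le p\le\min(j,k)}p\,w_p,\qquad H=\max_{j:\ \Delta_{(j)}\le\gamma}\ \frac{j}{W_j\,\Delta_{(j)}^2},$$
with $H=0$ if every gap exceeds $\gamma$. The cost of the larger gaps is absorbed in the search term below.

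**Theorem 2.1 (Search plus comparison).** *Let $\mu$ be admissible with $\Delta>0$, and let $\delta\le1/8$. In either feedback model,*
$$\max\Big\{B,\ cH\log\frac1\delta\Big\}\ \le\ T(\mu,\delta)\ \le\ Cn^9B\log^2\frac n\delta+CH\log^2\frac{n}{\delta\Delta}.$$
*Moreover, $\dfrac1{2\bar g}\le B_{\rm ban}\le\Big\lceil\dfrac1{\bar g}\Big\rceil$ and $B_{\rm adv}\le B_{\rm ban}$.*

**Remark 2.1.** The quantity $H$ does not depend on the feedback model. When the gaps are small enough for $H$ to dominate, the conjecture of [1] is therefore true up to logarithmic factors. Any larger advantage of adversarial marks must come from the search cost.

### 2.2 Algorithm

A single blank points to a set on which blanks are reasonably frequent. Swapping arms in and out of that set gives rough estimates of all the means. Those estimates identify the best padding for the delicate comparisons that remain.

We use a standard elimination rule. Let $U$ be the undecided arms, with $k'$ places left to fill. Suppose that a score, strictly increasing in the mean, is known within $\pm a$ for every arm of $U$.

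- Accept each arm whose estimate exceeds the $(k'+1)$-st largest by more than $2a$.
- Reject each arm whose estimate is below the $k'$-th largest by more than $2a$.

This rule makes no mistake, even with ties, and it decides every arm whose score gap exceeds $4a$.

> **Algorithm 1: Search, Calibrate, Compare**
>
> **Input:** $\delta$, and a search strategy with budget $b$.
>
> 1. **Search.** Run the strategy $C\log(1/\delta)$ times, keeping the first blank set of each run. Query the kept sets in rotation until one of them, $S_0$, has produced $C\log(1/\delta)$ blanks. (Restart if no set was kept.)
> 2. **Calibrate.** Using sets at most one swap away from $S_0$, estimate every $\theta_i$ within $\gamma/4$. Apply the elimination rule.
> 3. **Compare.** For $\varepsilon=\gamma/2,\gamma/4,\dots$, while $0<k'<|U|$:
>    - Choose $p\le\min(|U|/2,k)$ and a padding $P$ of $k-p$ arms outside $U$, so as to maximize $p$ times the estimated odds of a blank.
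>    - Query $P\cup A$ for uniformly random $A\in\binom Up$.
>    - Score each arm by how rarely its queries are blank, accurately enough to decide all gaps above $\varepsilon$. Apply the elimination rule.
> 4. Return the accepted arms, together with $U$ if $k'=|U|$.

Sample sizes are given in Appendix A. The algorithm is $\delta$-correct whichever search strategy it is given.

### 2.3 Comparison with Known Bounds

The bandit upper bound of [1, Theorem 3.3] divides the gap terms by $\prod_{i<k}(1-\mu_i)$, the blank probability of the strongest arms. The lower bound of [1, Theorem 4.1] divides by the blank probability of the weakest arms. These two products can differ exponentially.

Theorem 2.1 shows that the weakest arms give the right multiplier of $\Delta^{-2}$. It also exhibits an additive cost $1/\bar g$, which appears in neither earlier bound and can dominate the lower bound exponentially.

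## 3 Do Adversarial Marks Help?

The adversary would like every mark to be a uniformly random element of the query, since that reveals nothing. But it can mark a subset $A$ at rate at most $f(A)$. So it is exposed whenever $f(A)<|A|/k$.

### 3.1 Results

For a typical query, the size of the best such violation is about
$$\Psi(\mu)=\max_{L\subseteq[n]}\left[\frac{|L|}{n}-1+\exp\Big(-\frac kn\,\theta(L)\Big)\right].$$

**Theorem 3.1 (Threshold).** *Let $0<\epsilon<1/2$.*

*(i) If $\Psi(\mu)\ge\epsilon$ and $n\ge25k/\epsilon^2$, then $B_{\rm adv}\le\lceil64n/\epsilon^2\rceil$. This is achieved by an efficient strategy that knows only $\epsilon$.*

*(ii) Suppose that at least $\epsilon n$ arms have mean at least $\epsilon$, and that*
$$\frac{|L|}n\le1-\exp\Big(-(1-\epsilon)\frac kn\,\theta(L)\Big)\quad\text{whenever }|L|\le(1-\epsilon/2)n.$$
*Then $B_{\rm adv}\ge e^{\epsilon^6k/2}/(2k+2)$.*

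*(iii) If $\mu_n\ge(2\log k)/k$, then $B_{\rm adv}=\Theta(B_{\rm ban})$.*

**Remark 3.1.** Let $\Lambda(x)$ be the integral over $[0,x]$ of the quantile function of the numbers $k\theta_i$. Parts (i) and (ii) compare $\Lambda(x)$ with $\log\frac1{1-x}$, which is the same integral for the Pareto law $\mathbb P(Z>z)=1/z$. Up to the stated margins, marks remove occlusion exactly when $\Lambda$ dips below the Pareto curve. Part (iii) shows that the conjecture of [1] does hold in the worst case.

**Corollary 3.2 (Exponential separation).** *Let $n=400k$. Give half of the arms mean $1/(2k)$, give $k$ arms mean $1/3$, and give the rest mean $1/4$. For $\delta\le1/8$,*
$$T_{\rm ban}\ge\tfrac12(8/7)^k,\qquad T_{\rm adv}\le Ck^{10}\log^2(k/\delta).$$

*Proof.* Maclaurin's inequality gives $\bar g\le(7/8)^k$. Taking $L$ to be the weak half gives $\Psi\ge(1-\frac1{2k})^{k/2}-\frac12\ge\frac14$. Also $H=0$. Now apply Theorems 2.1 and 3.1(i). ∎

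Past the threshold, marks can still save an exponential factor. Fix $\lambda>0$, $\rho\in(0,1)$ and $0<\beta<\beta'<1/2$. The *two-level population* has $\lceil\rho n\rceil$ weak arms of mean $\lambda/k$. All other arms have mean $\beta$, except for $k$ target arms of mean $\beta'$.

Let $\zeta$ be the largest root of $\zeta=1-e^{-\lambda\zeta}$. This is the survival probability of a branching process with $\mathrm{Poisson}(\lambda)$ offspring. Put
$$I_0=-\log\big(1-(1-\rho)\beta\big),\qquad I_1=\begin{cases}d(\zeta,\rho)&\text{if }\rho<\zeta,\\0&\text{if }\rho\ge\zeta.\end{cases}$$

**Theorem 3.3 (Exact rate).** *Fix $\delta\le1/8$, and let $k\to\infty$ with $n/k\to\infty$ and $\log n=o(k)$. For the two-level population,*
$$\frac1k\log T_{\rm ban}\to I_0,\qquad\frac1k\log T_{\rm adv}\to\min\{I_0,I_1\}.$$

For every $\lambda>1$, all three of the following phases occur.

| Fraction of weak arms | Cost with adversarial marks |
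|---|---|
| $\rho>\zeta$ | polynomial, by Theorem 3.1(i) |
| $\rho$ slightly below $\zeta$ | exponential, at a smaller rate than bandit feedback |
| $\rho$ near $0$ | exponential, at the same rate as bandit feedback |

With uniform marks the cost is polynomial in all three phases [1, Theorem 3.2].

### 3.2 Algorithm

Frequently marked arms need not be strong, because the adversary may favor some of the weak arms. The strategy behind Theorem 3.1(i) therefore keeps two numbers per arm. The number $a_i$ is a belief that arm $i$ is weak. The number $b_i$ is an allowance for the marks that it could receive while being weak.

> **Algorithm 2: Search with Adversarial Marks**
>
> Start from $a_i=b_i=1/2$ for all $i$. Repeat until a blank occurs:
>
> 1. Let $v=\frac1n\sum_i(a_i-b_i)$. Among the arms with $a_i-b_i\ge v-\epsilon/2$, choose a set $S$ of $k$ arms whose values $a_i$ lie in one interval of length $\epsilon/4$.
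> 2. Query $S$ and let $I$ be the mark. Define the linear function
> $$\ell(a,b)=a_I-\frac1k\sum_{i\in S}b_i-\frac1n\sum_{i=1}^n(a_i-b_i).$$
> 3. Subtract $\frac{\epsilon}{16}\nabla\ell$ from $(a,b)$ and clip each coordinate to $[0,1]$.

The upper bound of Theorem 3.3 uses a different strategy, which is not computationally efficient (Appendix D).

## 4 Lower Bounds for Adversarial Marking

Our lower bounds rest on a description of the mark distributions that an adversary can produce.

**Lemma 4.1.** *Let $S$ be a query and $\pi\in\mathbb R_{\ge0}^S$. Some marking rule has mark probabilities $\pi^*$ with*
$$\sum_{i\in S}(\pi_i-\pi_i^*)_+\le\max_{A\subseteq S}\big[\pi(A)-f(A)\big].$$
*In particular, $\pi$ is achieved exactly if $\pi(S)=f(S)$ and $\pi(A)\le f(A)$ for all $A\subseteq S$.*

*Proof.* Build a network as follows. Join a source to each arm $i$ with capacity $\pi_i$. Join $i$ to each outcome $x\in\{0,1\}^S$ having $x_i=1$, with infinite capacity. Join $x$ to a sink with capacity $\mathbb P(X_S=x)$.

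The minimum cut is $\min_A[\pi(S\setminus A)+f(A)]$. Mark according to a maximum flow, and mark arbitrarily on the remaining non-blank mass. ∎

**Corollary 4.2.** *Let $D(S)=\max_{A\subseteq S}[\,|A|/k-f(A)\,]$, and let $\bar D$ be its average over all $k$-sets. Then $B_{\rm adv}\ge1/(2\bar D)$.*

*Proof.* By Lemma 4.1, some rule puts each observation within total variation distance $D(S)$ of a uniform element of $S$. Relabel the arms uniformly at random. Couple the true run with a fictitious run in which every observation is a uniform element of the query.

The fictitious run has no blanks, and its queries are independent of the relabeling. So the two runs separate within $t$ queries with probability at most $t\bar D$. ∎

Several questions remain open. The factor $n^9$ in Theorem 2.1 is not optimized. Theorem 3.1 does not cover instances within its margins, and we know the exact rate only for two-level populations. Dependent arms are not treated here.

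## Appendix A. Upper Bound in Theorem 2.1

Write $\mathrm{od}(S)=g(S)/f(S)$. Call an arm *tied* if $|\mu_i-\mu_k|\le\gamma$. A tied arm has $\mu_i\ge1/(2n)$ and $|\theta_i-\theta_k|\le2\gamma$. We repeatedly use the following fact.

> (∗) If $\theta(S)\ge1/(2n)$, then changing $\theta(S)$ by at most $4k\gamma\le n^{-3}$ changes $g(S)$, $f(S)$ and $\mathrm{od}(S)$ by at most constant factors.

The constants below are chosen so that all failure probabilities sum to at most $\delta$.

**Step 1: Search.** Use an optimal strategy, so that $b=B$. In one run, the probability of a blank on any set with $g<1/(4b)$ is at most $1/4$. Hence, given the past, each run returns a set with $g\ge1/(4b)$ with probability at least $1/4$. With high probability some run does so.

By Chernoff's bound, each kept set $S$ needs between $M/(2g(S))$ and $2M/g(S)$ queries to produce $M=C\log(1/\delta)$ blanks. So this step costs $O(b\log^2(1/\delta))$ queries, and $g(S_0)\ge1/(16b)$.

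**Step 2: Calibration.** Fix $s\in S_0$, and let $Q$ consist of $S_0$ and one further arm. We use $n$ test sets:

- $Q\setminus\{i\}$ for each $i\in Q$;
- $(S_0\setminus\{s\})\cup\{j\}$ for each $j\notin Q$.

Query each test set $S$ until it has produced $M'=C\gamma^{-2}\log(n/\delta)$ blanks. If this takes $N$ queries, then $\log(N/M')$ is within $\gamma/20$ of $\theta(S)$, by Chernoff's bound.

The identities
$$\theta(Q)=\frac1k\sum_{i\in Q}\theta(Q\setminus\{i\}),\qquad\theta_i=\theta(Q)-\theta(Q\setminus\{i\}),$$
$$\theta_j=\theta\big((S_0\setminus\{s\})\cup\{j\}\big)-\theta(S_0)+\theta_s$$
give every $\theta_i$ within $\gamma/4$. Each test set has $g\ge g(S_0)/2$, so the cost is $O(n^9b\log(n/\delta))$. After elimination, every undecided arm is tied and has gap at most $\gamma$.

**Step 3: A good padding exists.** Let $u=|U|\ge2$. We claim that some allowed pair $(p,P)$ has $p\cdot\mathrm{od}(P\cup A)\ge cW_u$ for all $A\in\binom Up$.

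Since $w_p$ is nonincreasing, some $p^*\le\min(u/2,k)$ has $p^*w_{p^*}\ge W_u/3$. If none of the $k-p^*$ weakest arms is in $U$, use them as the padding.

Otherwise let $m\ge1$ of them be in $U$. Then arms $k+1,\dots,n-k$ are all tied, and there are at least $2k$ of these. There are two cases.

- If $u\ge2k$, remove the $m$ arms from the padding and take $p=p^*+m\le k\le u/2$.
- If $u<2k$, at least $m$ of the arms $k+1,\dots,n-k$ lie outside $U$. Substitute them in the padding.

In each case (∗) proves the claim. By (∗), the estimated odds are also correct up to constant factors. So the pair chosen by the algorithm satisfies the claim with a smaller $c$.

**Step 4: One comparison phase.** Consider phase number $r$, with accuracy $\varepsilon$. By (∗), all of its queries have $g\asymp g_0$ and $f\asymp1-g_0$, where $g_0$ is the estimated blank probability.

Let $z_i=\mathbb E[g(P\cup A)\mid i\in A]$. Sets containing both $i$ and $j$ contribute equally to $z_i$ and $z_j$. Therefore
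$$z_j-z_i=\frac{u-p}{u-1}\,(\mu_i-\mu_j)\,\mathbb E\,g(P\cup A'),$$
where $A'$ is a uniform $(p-1)$-subset of $U\setminus\{i,j\}$. Since $p\le u/2$, the multiplier of $\mu_i-\mu_j$ is at least $cg_0$. Thus $-z_i$ is a valid score, and estimating it within $cg_0\varepsilon/4$ decides every gap above $\varepsilon$.

Note that $\varepsilon\le1-g_0$. By Bernstein's inequality, it suffices that each arm appear in
$$C\,\frac{1-g_0}{g_0\,\varepsilon^2}\,\log\frac{nr}\delta$$
queries. An arm appears in a query with probability $p/u$. By Step 3 and Chernoff's bound, the phase therefore takes at most $Cu\log(nr/\delta)/(W_u\varepsilon^2)$ queries.

At the start of the phase, all $u$ undecided arms have gap at most $2\varepsilon\le\gamma$. Hence $\Delta_{(u)}\le2\varepsilon$, which gives $u/(W_u\varepsilon^2)\le4H$. There are $O(\log(1/\Delta))$ phases, and the upper bound follows.

The accuracy guarantees of Steps 2–4 hold for any $S_0$ and any admissible instance. So the algorithm is $\delta$-correct. ∎

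## Appendix B. Lower Bounds and Bandit Search in Theorem 2.1

Fix a $\delta$-correct algorithm attaining $t=T(\mu,\delta)$. Let $E$ be the event that it returns $[k]$ within $t$ queries. Under $\mu$ we have $\mathbb P(E)\ge1-2\delta$.

**Step 1: $T\ge B$.** Fix a relabeling and a marking rule. Let $\mu'$ be obtained by raising $\mu_{k+1}$ slightly above $\mu_k$. This instance is admissible, and $[k]$ is suboptimal in it.

Under $\mu'$, the adversary can thin arm $k+1$ to obtain a sample with law $\mu$. Whenever the thinned query is not blank, it marks by the original rule. The runs under $\mu$ and $\mu'$ then agree until the first blank under $\mu$.

Hence, under $\mu$, the event $E$ occurs with no blank with probability at most $\delta$. So the algorithm sees a blank within $t$ queries with probability at least $1-3\delta\ge1/2$. The same coupling works for bandit feedback.

**Step 2: Small changes can be hidden from the marks.** Fix $j$ with $\Delta_{(j)}\le\gamma$, and let $U$ be the $j$ arms with the smallest gaps. For $i\in U$, define $\mu'$ by moving $\mu_i$ just above $\mu_k$ if $i>k$, and just below $\mu_{k+1}$ if $i\le k$.

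This instance is admissible, $[k]$ is suboptimal in it, and $|\mu'_i-\mu_i|\le2\Delta_{(j)}\le2\gamma$. Primes below refer to $\mu'$.

Under $\mu$ use uniform marking. Under $\mu'$ do the same on queries that omit $i$. For a query $S\ni i$, let $\pi$ be its mark probabilities under $\mu$. We claim that
$$\pi'=\frac{f'(S)}{f(S)}\,\pi$$
is achievable under $\mu'$.

Fix $A\subseteq S$, and put $a=f(A)$, $a'=f'(A)$ and $b=f(S\setminus A)$. With probability $ab$, both $A$ and $S\setminus A$ contain a paying arm. The uniform mark then avoids $A$ with probability at least $1/k$. Thus $\pi(A)\le a(1-b/k)$.

- If $i\notin A$, then $a'=a$ and $b\ge1/(2n)$. So $f'(S)/f(S)\le1+4n\gamma\le1+b/k$.
- If $i\in A$, then $a\ge1/(2n)$ and $a'\ge1/n$. Since $f(S)/a=1+b(1/a-1)$,
$$\frac{f'(S)/a'}{f(S)/a}\le1+b\Big|\frac1{a'}-\frac1a\Big|\le1+4n^2\gamma\,b\le1+\frac bk.$$

In both cases $\pi'(A)\le a'$. Lemma 4.1 proves the claim.

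**Step 3: Change of measure.** With these rules, the mark of a non-blank query has the same conditional law under $\mu$ and $\mu'$. A query that omits $i$ has divergence zero. By (∗), a query $S\ni i$ has divergence
$$d\big(g(S),g'(S)\big)\le\frac{(g(S)-g'(S))^2}{g'(S)f'(S)}\le C\,\mathrm{od}(S)\,\Delta_{(j)}^2.$$

If $S$ contains $p\ge1$ arms of $U$, then $\mathrm{od}(S)\le Cw_p$, again by (∗). Its divergences, summed over the $j$ alternatives, are therefore at most $CW_j\Delta_{(j)}^2$. The chain rule and data processing, applied to $E$, give
$$j\cdot d(1-2\delta,\delta)\le C\,t\,W_j\,\Delta_{(j)}^2.$$
For $\delta\le1/8$ we have $d(1-2\delta,\delta)\ge\frac13\log\frac1\delta$. Hence $t\ge cH\log(1/\delta)$. A bandit algorithm is one that ignores the marks, so the bound holds in both models.

**Step 4: Bandit search.** Uniformly random queries see a blank within $\lceil1/\bar g\rceil$ rounds with probability at least $1-1/e$. This strategy is also available when there are marks.

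Conversely, until its first blank a bandit strategy follows a sequence of queries that does not depend on the labeling. Under a uniformly random relabeling, it sees a blank within $t$ queries with probability at most $t\bar g$. ∎

## Appendix C. Proof of Theorem 3.1

### C.1 Part (i)

**Step 1: The query exists.** The numbers $a_i-b_i$ lie in $[-1,1]$ and have mean $v$. So at least $\epsilon n/5$ of them are at least $v-\epsilon/2$. At most $5/\epsilon$ intervals of length $\epsilon/4$ cover $[0,1]$. One of these intervals contains $a_i$ for at least $\epsilon^2n/25\ge k$ of those arms.

Whichever arm of $S$ is marked, the current point satisfies
$$\ell(a,b)\ge\frac1k\sum_{i\in S}(a_i-b_i)-\frac\epsilon4-v\ge-\frac{3\epsilon}4.\tag{1}$$

**Step 2: A fixed comparator does better.** Let $L$ attain $\Psi$. Put $m=\frac kn\theta(L)$, $\tau=e^m$ and $\kappa=1-(1+m)/\tau$. The tangent to $1-e^{-x}$ at $x=m$ gives
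$$f(A)\le\kappa+\theta(A)/\tau\quad\text{for all }A.$$

Let $L^*=\{i:k\theta_i\le\tau\}$, and set $a_i^*=\mathbf 1[i\in L^*]$ and $b_i^*=a_i^*\,k\theta_i/\tau$. These numbers lie in $[0,1]$, and
$$\frac1n\sum_i(a_i^*-b_i^*)=\frac1n\sum_i\Big(1-\frac{k\theta_i}\tau\Big)_+\ge\frac{|L|}n-\frac m\tau\ge\kappa+\epsilon.$$

Set $a_I^*=0$ when the query is blank. Under any marking rule,
$$\mathbb E[a_I^*\mid\text{past}]\le f(S\cap L^*)\le\kappa+\frac1k\sum_{i\in S}b_i^*.$$
Combining the last two displays,
$$\mathbb E[\ell(a^*,b^*)\mid\text{past}]\le-\epsilon.\tag{2}$$

**Step 3: A blank must occur.** Let $t=\lceil64n/\epsilon^2\rceil$, and let $\ell_s$ be the function used in round $s$. After a blank, continue with arbitrary queries so that $\ell_s$ stays defined.

Each gradient has squared norm at most $2$. The starting point is at squared distance at most $n/2$ from $(a^*,b^*)$. Projected gradient descent with step $\eta$ has regret at most $\mathrm{dist}^2/(2\eta)+\frac\eta2\sum_s\|\nabla\ell_s\|^2$ [13]. If there is no blank in $t$ rounds, the regret is therefore at most
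$$\frac{4n}\epsilon+\frac{\epsilon t}{16}\le\frac{\epsilon t}8.$$

On that event, (1) gives $\sum_{s\le t}\ell_s(a^*,b^*)\ge-7\epsilon t/8$. Given the past, each summand lies in an interval of length one. By (2) and the Azuma–Hoeffding inequality, the event has probability at most $e^{-\epsilon^2t/32}\le e^{-2n}$. ∎

### C.2 Part (ii)

Let $\eta=\epsilon^3/2$. If $\eta<1/n$, the claimed bound is below one, so assume $\eta\ge1/n$.

The function $\Lambda$ of Remark 3.1 is linear between multiples of $1/n$, and $\log\frac1{1-x}$ is convex. The hypothesis therefore gives
$$(1-\epsilon)\Lambda(x)\ge\log\frac1{1-x}\qquad\text{for }0\le x\le1-\frac\epsilon2-\frac1n.\tag{3}$$
Applied to singletons, it also gives $k\theta_i\ge1/(1-\epsilon)$ for every $i$.

Rank the arms from weakest to strongest. Call $S$ *regular* if, for every $i\le k$, its $i$-th weakest arm has rank at least $(i/k-\eta)n$. By Hoeffding's inequality for sampling without replacement [15], a random $S$ is irregular with probability at most $ke^{-2\eta^2k}$.

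Let $S$ be regular, and let $A\subseteq S$ have size $xk$. There are three ranges.

- If $x\le\epsilon$, then $\theta(A)\ge x/(1-\epsilon)\ge\log\frac1{1-x}$. So $f(A)\ge x$.
- If $\epsilon\le x\le1-\epsilon/2$, regularity gives $\theta(A)\ge\Lambda(x-\eta)$. Moreover,
$$\log\frac1{1-x+\eta}\ge\log\frac1{1-x}-\epsilon^2\ge(1-\epsilon)\log\frac1{1-x}.$$
By (3), again $f(A)\ge x$.
- If $x>1-\epsilon/2$, regularity forces $A$ to contain at least $(\epsilon/2-\eta)k\ge\epsilon k/4$ arms of mean at least $\epsilon$. So $x-f(A)\le g(A)\le e^{-\epsilon^2k/4}$.

Thus $\bar D\le(k+1)e^{-\epsilon^6k/2}$, and Corollary 4.2 applies. ∎

### C.3 Part (iii)

Let $A$ be a proper subset of a query, of size $xk$. Then $g(A)\le k^{-2x}\le1-x$. The second inequality holds at $x=0$ and at $x=1-1/k$, and hence between them by convexity.

So $D(S)=g(S)$ for every $S$. Corollary 4.2 gives $B_{\rm adv}\ge1/(2\bar g)$, and Theorem 2.1 gives the matching upper bound. ∎

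## Appendix D. Proof of Theorem 3.3

For large $k$ the instance is admissible and $H=0$. Since $\log n=o(k)$, Theorem 2.1 reduces the claim to the same limits for $B$.

Draw $k$ arms without replacement. Because $k/n\to0$, the average of $1-\mu_i$ over the remaining arms is $1-(1-\rho)\beta+o(1)$ at every draw. Hence $\bar g=e^{-k(I_0+o(1))}$. This proves the bandit limit, and it shows that $B_{\rm adv}\le e^{k(I_0+o(1))}$.

### D.1 Lower Bound

We may assume $\rho<\zeta$, since otherwise $I_1=0$. Lowering $\beta'$ to $\beta$ can only increase $D(S)$, so we do so.

Suppose $S$ has $s$ weak arms. Among subsets of a given size, the maximum in $D(S)$ is attained by taking weak arms first. The resulting function of the size is convex on $[0,s]$ and on $[s,k]$. Its maximum is therefore at $0$, $s$ or $k$.

Its value at $s$ is at most $s/k-1+e^{-\lambda s/k}$, which is nonpositive when $s\le\zeta k$. Hence
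$$D(S)\le\mathbf 1[s>\zeta k]+(1-\beta)^{k-s}.$$
Hoeffding's comparison with sampling with replacement [15] gives $\bar D\le e^{-k(I_1-o(1))}+e^{-k(I_0-o(1))}$. Now apply Corollary 4.2.

### D.2 A Balancing Lemma

A random query contains a fraction $x>\rho$ of weak arms with probability about $e^{-kd(x,\rho)}$. This alone does not expose the adversary, which could put its marks on those queried arms that are least likely to be weak. We need an event of the same probability on which *every* queried arm is weak with probability about $x$. Such an event must exist whatever the learner already knows.

**Lemma D.1.** *Fix $\rho<x<1$ and $0<\epsilon<1$. In the regime of Theorem 3.3, the following holds for all large $k$. For every nonempty family $\mathcal F$ of $\lceil\rho n\rceil$-subsets of $[n]$, there are a distribution $\nu$ on $\mathcal F$ and a $k$-set $S$ such that*
$$\max_L\nu(L)\le\frac{e^{k(d(x,\rho)+\epsilon)}}{|\mathcal F|},\qquad\mathbb P_{L\sim\nu}(i\in L)\ge x-\epsilon\quad\text{for all }i\in S.$$

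*Proof.* Let $I(r)=d(x,r)$ for $r<x$, and $I(r)=0$ for $r\ge x$. Fix $\xi>0$ with $\xi I(\rho)<\epsilon$, and let $m=\lceil(1+\xi)k\rceil$. Let $\eta>0$ be a small constant, chosen in Step 4. All error terms below are uniform in $\mathcal F$.

**Step 1: States.** A *state* is a nonempty subfamily $\mathcal G\subseteq\mathcal F$ together with a set $V\subseteq[n]$ in which all $L\in\mathcal G$ have the same density $r$. Its *cost* is
$$\log\frac{|\mathcal F|}{|\mathcal G|}+mI(r).$$
The initial state $(\mathcal F,[n])$ has cost at most $mI(\rho)$.

We show that every state either proves the lemma or can be refined. A refinement raises $r$ by at least $\eta$, raises the cost by at most $o(k)$, and keeps at least a fraction $\rho$ of $V$. There are at most $1/\eta$ refinements. So throughout, the cost is at most $mI(\rho)+o(k)$ and $|V|/k\to\infty$.

If $r\ge x$, take $\nu$ uniform on $\mathcal G$. Its inclusion probabilities average $r$ over $V$, so at least $\epsilon|V|\ge k$ of them are at least $x-\epsilon$. The bound on the cost gives the bound on $\nu$. From now on let $r<x$.

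**Step 2: A planted sample.** Draw $L$ uniformly from $\mathcal G$. Given $L$, draw $J=(j_1,\dots,j_m)$ with independent coordinates. Each coordinate is uniform in $V\cap L$ with probability $x$, and uniform in $V\setminus L$ otherwise.

Relative to the uniform law on $V^m$, the density of $J$ given $L$ is
$$\omega_L(J)=\Big(\frac xr\Big)^{N}\Big(\frac{1-x}{1-r}\Big)^{m-N},\qquad N=\#\{t:j_t\in L\}.$$
Call $(L,J)$ *typical* if $|N-xm|\le m^{2/3}$. This has probability $1-o(1)$, and it implies $\omega_L(J)=e^{mI(r)+o(k)}$.

Let $Z(J)$ be the average of $\omega_L(J)$ over $L\in\mathcal G$. This is the density of $J$, so $\mathbb P(Z(J)<1/m)\le1/m$. The posterior law of $L$ is
$$\nu_J(L)=\frac{\omega_L(J)}{|\mathcal G|\,Z(J)}.$$
Given $J$, draw $L'\sim\nu_J$ independently of $L$. Then $(L',J)$ has the same law as $(L,J)$. Define the overlap
$$R=\frac{|L\cap L'\cap V|}{r|V|}.$$

**Step 3: Large overlap gives a refinement.** Suppose $\mathbb P(R\ge r+\eta)\ge\eta$. The overlap takes at most $n+1=e^{o(k)}$ values. So for some $s\ge r+\eta$, the following event has probability $e^{-o(k)}$: we have $R=s$ and $Z(J)\ge1/m$, and both $(L,J)$ and $(L',J)$ are typical.

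Fix a pair $L,L'$ with overlap $s$, and let $J$ be uniform on $V^m$. The set $L$ has density $s$ in $V\cap L'$, and density at most $s$ in $V\setminus L'$. Given which coordinates of $J$ fall in $L'$, the number that fall in $L$ is therefore dominated by $\mathrm{Binomial}(m,s)$. Two Chernoff bounds show that both pairs are typical with probability at most $e^{-mI(r)-mI(s)+o(k)}$.

In the planted experiment, $(L,L',J)$ has density $\omega_L(J)\omega_{L'}(J)/Z(J)$ relative to the uniform law on $\mathcal G^2\times V^m$. Let $\alpha$ be the fraction of pairs in $\mathcal G^2$ with overlap $s$. Then
$$e^{-o(k)}\le\alpha\cdot m\,e^{2mI(r)+o(k)}\cdot e^{-mI(r)-mI(s)},$$
that is, $\log(1/\alpha)\le mI(r)-mI(s)+o(k)$.

Some $L'$ has overlap $s$ with at least a fraction $\alpha$ of $\mathcal G$. That subfamily, together with $V\cap L'$, is a state of density $s$. Its cost exceeds the old cost by at most $o(k)$, so it is a refinement.

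**Step 4: Small overlap gives balance.** Otherwise $\mathbb ER\le r+2\eta$. Let $q_J(v)=\mathbb P(v\in L\mid J)$. These numbers average $r$ over $V$, and their expected mean square is $r\,\mathbb ER$. Hence
$$\mathbb E\,\frac1{|V|}\sum_{v\in V}\big(q_J(v)-r\big)^2\le2\eta.$$
By Jensen's inequality, the same bound holds for the sample $J^{-t}$ with coordinate $t$ deleted.

Bayes' rule gives $q_J(j_t)=\psi\big(q_{J^{-t}}(j_t)\big)$, where
$$\psi(q)=\frac{qx/r}{qx/r+(1-q)(1-x)/(1-r)}.$$
We have $\psi(r)=x$, and $\psi$ is Lipschitz with a constant depending only on $\rho$ and $x$. Given $J^{-t}$, the coordinate $j_t$ has density at most $1/\rho$ relative to the uniform law on $V$. Therefore
$$\mathbb E\,|q_J(j_t)-x|\le C_{\rho,x}\sqrt\eta.$$

Call an index $t$ *bad* if $q_J(j_t)<x-\epsilon/2$ or if $j_t$ repeats an earlier coordinate. The expected number of repeats is at most $m^2/(\rho|V|)=o(k)$. For small enough $\eta$, Markov's inequality shows that there are at most $\xi k$ bad indices with probability at least $1/2$.

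With probability $1-o(1)$ we also have $Z(J)\ge1/m$, and $\nu_J$ gives mass at least $1-\epsilon/2$ to the typical $L$. Fix $J$ with all three properties.

Let $S$ consist of $k$ coordinates of $J$ that are not bad, and let $\nu$ be $\nu_J$ conditioned on typicality. The inclusion probabilities on $S$ are at least $x-\epsilon$. Finally,
$$\nu(L)\le\frac{2m\,e^{mI(r)+o(k)}}{|\mathcal G|}\le\frac{e^{mI(\rho)+o(k)}}{|\mathcal F|},$$
which is the required bound by the choice of $\xi$. ∎

### D.3 Upper Bound

Fix $x\in(\max(\zeta,\rho),1)$ and $\epsilon>0$ with $y=x-\epsilon>\zeta$. Then $\kappa=y-1+e^{-\lambda y}$ is positive. Let $F(j)=1-(1-\lambda/k)^j$, which is the probability that one of $j$ weak arms pays.

The learner keeps a family $\mathcal F$ of candidates for the set of weak arms. Initially it contains all sets of size $\lceil\rho n\rceil$. In each stage the learner does the following.

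1. Take $S$ and $\nu$ from Lemma D.1, and query $S$ a total of $M$ times. Stop if a blank occurs.
2. Let $\hat\pi$ be the empirical distribution of the marks. Delete every $L\in\mathcal F$ that has a subset $A\subseteq L\cap S$ with $\hat\pi(A)>F(|A|)+\kappa/4$.

**Every stage deletes many candidates.** Draw $L\sim\nu$. Thin $L\cap S$ at random to a set $A$ that contains each $i\in S$ with probability exactly $y$. Since $\hat\pi(S)=1$ and $F$ is concave, for large $k$ we have
$$\mathbb E\big[\hat\pi(A)-F(|A|)\big]\ge y-F(yk)\ge\kappa/2.$$
The quantity in brackets is at most one, so the deleted candidates have $\nu$-mass at least $\kappa/4$. They therefore form at least a fraction $\frac\kappa4e^{-k(d(x,\rho)+\epsilon)}$ of $\mathcal F$. If no blank occurs, $\mathcal F$ is empty after
$$K=\Big\lceil\frac{4n}\kappa\,e^{k(d(x,\rho)+\epsilon)}\Big\rceil$$
stages.

**The true set survives.** Under any rule, a set $A$ of weak arms is marked with conditional probability at most $F(|A|)$. By the Azuma–Hoeffding inequality and a union bound, the true set is deleted within $K$ stages with probability at most $K2^ke^{-M\kappa^2/8}$. This is at most $1/2$ for some $M=O(k)$.

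So a blank occurs within $KM$ queries with probability at least $1/2$. Thus
$$\limsup\frac1k\log B_{\rm adv}\le d(x,\rho)+\epsilon.$$
Letting $\epsilon\to0$ and then $x\downarrow\max(\zeta,\rho)$ gives the rate $I_1$, which completes the proof. ∎
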